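# Learning from one graph at the exact rate: transductive guarantees via weighted ball packings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detering, Galimberti, Kratsios, Livieri and Neuman bounded the transductive generalization gap of Lipschitz graph learners under a snowflaked loss. We determine the expected gap up to constant factors, for every graph, sampling distribution and sample size, and for every snowflake exponent in $(0,1)$. The answer is the sum of a local sampling radius and an entropy-weighted packing number of balls. For the square-root loss on connected $k$-vertex graphs of diameter $\Delta$, it improves their rate $k\Delta/\sqrt N$ to $\sqrt{k\log\log(16+\Delta)/N}$, and the iterated logarithm is necessary. Their other rate, $\log(N)/\sqrt N$ with no dependence on $k$, fails in general, and we identify the best constant in a bound of order $N^{-1/2}$. For Erdős–Rényi graphs we obtain the exact order at all densities $p\ge C\log(k)/k$.

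## 1 Introduction

In transductive learning (TL) on a graph, one sees a single graph with its node features, receives the labels of $N$ sampled vertices, and predicts the other labels. Graph convolutional networks (GCNs) [2] are commonly used in this way. The basic statistical question is how far the empirical risk can be from the true risk, uniformly over a hypothesis class.

Detering et al. [1] studied this question for learners that are Lipschitz in the graph metric, with the square root of a Lipschitz loss. Their principal result [1, Theorem 3.1], from which their other guarantees are derived, states that with probability at least $1-\delta$ the gap is at most

$$
(2\mathtt B_\ell\mathtt B A)^{1/2}\,\frac{\min\{4\log_2N,\;48kA^{1/2}\}+(3\log_2(2/\delta))^{1/2}}{N^{1/2}},
\qquad A=\operatorname{diam}(G)+\operatorname{diam}(E_{\rm out}).
\tag{1.1}
$$

Here $k$ is the number of vertices, $E_{\rm out}$ is the label set, and $\mathtt B,\mathtt B_\ell$ are the Lipschitz constants of the learners and of the loss. In this paper we find the true order of the same gap.

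### 1.1 Contributions

The first contribution is statistical: matching upper and lower bounds on each graph, with explicit rates in the worst case and on random graphs. The second is the tool behind them, a two-sided estimate for the empirical process indexed by fractional powers of nonnegative Lipschitz functions. It holds on every finite metric space, with no dependence on a doubling constant.

### 1.2 Main results

Theorem 3.1 treats deterministic graphs and Theorem 3.2 treats random ones. We summarize the former for the square-root loss.

**Informal theorem** (Theorem 3.1 and Corollary 3.1). *On every graph and for every sampling distribution, the expected gap is at most an absolute constant times*

$$\mathtt B_\ell^{1/2}\big(\mathtt S_N+\mathtt E_N/N^{1/2}\big),$$

*and for the absolute loss it has exactly this order. The quantities $\mathtt S_N$ and $\mathtt E_N$ are defined from the positions and masses of balls. On a connected graph the expected gap is consequently at most*

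$$C\Big(\mathtt B_\ell\mathtt B\,\frac{k\log\log(16+\min\{\operatorname{diam}(G),N\})}{N}\Big)^{1/2}.\tag{1.2}$$

*Paths show that the iterated logarithm cannot be removed.*

The bound (1.2) improves the second branch of (1.1) by a factor of order at least $k^{1/2}$, and reduces its linear dependence on the diameter to $\sqrt{\log\log}$. The first branch of (1.1) is false as stated (Example 3.1), and Corollary 3.2 replaces it.

**Packing tools for transductive guarantees.** Let $g\ge0$ be $1$-Lipschitz. The function $g^{1/2}$ is $1/2$-Hölder, but near a vertex $v$ it can be that rough only at scales comparable to $g(v)$. A hypothesis can therefore exploit sampling noise at about one scale per location, although it may choose that scale after seeing the sample. If it uses a given ball with probability $p$, it gains about $p\sqrt{\log(e/p)}$ standard deviations there. We prove that optimizing these probabilities under a packing constraint gives the correct answer.

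### 1.3 Related works and frameworks

**Transductive guarantees.** General TL bounds use transductive Rademacher complexities [6] or their localized versions [7]. The approach of [1] builds on the embedding method of Kratsios, Neuman and Pammer [3]. It was later applied to looped circuits, with general snowflake exponents, in [4]. Park et al. [5] give margin bounds through transport distances between learned features. We know of no earlier matching upper and lower bounds for the class of [1] on general graphs.

**Empirical transport.** The proof in [1] bounds the gap by the Hölder–Wasserstein distance $\mathcal W_{1/2}$, to which the multiscale estimates of [8, 9, 10] also apply. That reduction already loses too much to give (1.2). For the uniform law on an interval, $\mathbb E\mathcal W_{1/2}$ is at least of order $\sqrt{\log(N)/N}$; see [11]. On paths approximating the interval, with $\mathtt B=1/k$, our bound is $\sqrt{\log\log(N)/N}$. When all distances are equal, the problem reduces to total variation, whose order was found by Berend and Kontorovich [12].

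**Tools from probability and analysis.** Generic chaining [13] describes suprema through the geometry of the function class, whereas our formula uses balls of the underlying graph. We borrow the greedy choice of centres from Talagrand's partitioning scheme [13], the stopping rule from Whitney decompositions [17], and the quantile radius from the theory of distance to a measure [16]. The iterated logarithm is of the same nature as the one in the square variation of empirical and partial sum processes, studied by Qian [14] and by Lewko and Lewko [15].

### 1.4 Organization

Section 2 defines the packing quantities, and Section 3 states the learning results. Section 4 presents the technical tools, from which Sections 5 and 6 deduce the two theorems. Appendix A proves the corollaries, Appendix B contains auxiliary lemmas, and Appendix C proves the tools.

## 2 Preliminaries

Fix $\alpha\in(0,1)$ and put $\Lambda=\max\{32,4^{1/\alpha}\}$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$. We use the inequalities of Bernstein, Chernoff, McDiarmid and Paley–Zygmund in their standard forms [18]. Define

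$$\varphi(p)=p\sqrt{\log(e/p)}\quad(0<p\le1),\qquad\varphi(0)=0.$$

This function is increasing, $p\le\varphi(p)\le1$, and $\varphi(p/C)\ge\varphi(p)/C$ for $C\ge1$. We also use the inequality $t\log(e/t)\le1$ for $t>0$.

**Graphs.** A graph $G$ is simple, with vertex set $[k]$, $k\ge2$, and shortest path distance $d_G$. The distance between different components is infinite.

**Metric spaces.** Let $(\mathscr X,d)$ be a finite metric space with a probability measure $\mu$. Write $B(v,r)$ for a closed ball and $m(v,r)=\mu(B(v,r))$. For $0<s\le1/2$, the *quantile radius* is

$$\rho_s(v)=\min\{r\ge0:m(v,r)>s\}.$$

Thus $\rho_s(v)>r$ if and only if $m(v,r)\le s$. The function $\rho_s$ is $1$-Lipschitz, since $B(v,r)\subset B(v',r+d(v,v'))$.

**Definition 2.1.** An *$N$-packing* is a finite family of triples $(v_i,r_i,p_i)\in\mathscr X\times\Lambda^{\mathbb Z}\times(0,1]$ such that:

- (a) $d(v_i,v_j)>8r_i$ whenever $i\ne j$ and $r_i=r_j$;
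- (b) $\sum_{i:\,d(v,v_i)\le4r_i}p_i\le1$ for every $v\in\mathscr X$;
- (c) $m(v_i,r_i)>1/(2N)$ and $m(v_i,2r_i)\le1/2$ for every $i$.

With $m_i=m(v_i,r_i)$, and the supremum taken over all $N$-packings, set

$$
\mathtt S_N=\int\rho_{1/(2N)}^\alpha\,d\mu,\qquad
\mathtt E_N=\sup\sum_i r_i^\alpha m_i^{1/2}\varphi(p_i),\qquad
\Psi_N=\mathtt S_N+\frac{\mathtt E_N}{N^{1/2}}.
\tag{2.1}
$$

The empty packing has value zero. We define $\mathtt E_\infty$ by reading $1/(2N)$ as $0$ in (c).

Suppose a packing has $n_r$ members of radius $r$. Their balls are disjoint, so (c) and the Cauchy–Schwarz inequality give

$$
n_r\le\min\{2N,\#\mathscr X\},\qquad\sum_{i:\,r_i=r}r_i^\alpha m_i^{1/2}\varphi(p_i)\le r^\alpha n_r^{1/2}.
\tag{2.2}
$$

All radii are smaller than $\operatorname{diam}(\mathscr X)$ by (c). In particular $\mathtt E_N\le\mathtt E_\infty<\infty$.

**Graph learners.** Let $E_{\rm in}\subset\mathbb R^{d_{\rm in}}$ and $E_{\rm out}\subset\mathbb R$, with $\mathtt D=\operatorname{diam}(E_{\rm out})\in(0,\infty)$. Let $\pi_v$ denote the $v$-th coordinate. As in [1], for $\mathtt B>0$ the class $\mathcal F_{\mathtt B}$ consists of all $f:E_{\rm in}^k\to E_{\rm out}^k$ satisfying

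$$\|f(x)-f(x')\|_\infty\le\mathtt B\|x-x'\|_\infty,\qquad|\pi_v(f(x))-\pi_{v'}(f(x))|\le\mathtt B\,d_G(v,v').$$

## 3 Setup and main results

### 3.1 Transductive learning setup

Fix a graph $G$, features $x\in E_{\rm in}^k$, a target $f^\star\in\mathcal F_{\mathtt B}$, and a probability measure $\mu$ on $[k]$. The labels are $y_v=\pi_v(f^\star(x))$. The loss $\ell:E_{\rm out}^2\to[0,\infty)$ satisfies

$$|\ell(y,z)-\ell(y',z')|\le\mathtt B_\ell\max\{|y-y'|,|z-z'|\}.$$

For independent vertices $V_1,\dots,V_N$ with law $\mu$, put

$$
\mathcal R(f)=\int\ell(\pi_v(f(x)),y_v)^\alpha\,d\mu(v),\qquad
\mathcal R^N(f)=\frac1N\sum_{n=1}^N\ell(\pi_{V_n}(f(x)),y_{V_n})^\alpha,
$$

$$\mathrm{Gap}_N=\sup_{f\in\mathcal F_{\mathtt B}}|\mathcal R(f)-\mathcal R^N(f)|.$$

The setting of [1] is $\alpha=1/2$. The quantities (2.1) are computed on $[k]$ with the metric

$$d=\min\{\mathtt B\,d_G,\mathtt D\}.\tag{3.1}$$

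A lower bound must exclude degenerate losses such as $\ell\equiv0$. We speak of the *absolute-loss model* when $E_{\rm out}=[0,\mathtt D]$, $\ell(y,z)=\frac12\mathtt B_\ell|y-z|$, and $v\mapsto y_v$ is $(\mathtt B/2)$-Lipschitz for $d_G$ with values in $[0,\mathtt D/2]$. The target $f^\star=0$ is one example.

### 3.2 The exact order on deterministic graphs

**Theorem 3.1.** *For every graph $G$, every $\mu$ and every $N\ge1$, the following hold.*

1. *$\mathbb E\,\mathrm{Gap}_N\lesssim\mathtt B_\ell^\alpha\Psi_N$.*
2. *In the absolute-loss model, $\mathbb E\,\mathrm{Gap}_N\asymp\mathtt B_\ell^\alpha\Psi_N$.*
3. *For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\mathrm{Gap}_N-\mathbb E\,\mathrm{Gap}_N|\le\big(\mathtt B_\ell\min\{\mathtt B\operatorname{diam}(G),\mathtt D\}\big)^\alpha\Big(\frac{\log(2/\delta)}{2N}\Big)^{1/2}.$$

*Proof.* See Section 5.

**Application: the optimal bound in the parameters of (1.1).**

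**Corollary 3.1.** *Let $\alpha=1/2$ and $\Delta\in\{1,\dots,k-1\}$. Put $\mathtt b=\min\{\mathtt B,\mathtt D\}$, $H=\min\{\Delta,\mathtt D/\mathtt b\}$, and*

$$\mathtt r(N)=\min\Big\{H,\;\frac kN\log\log\big(16+H\min\{1,N/k\}\big)\Big\}^{1/2}.$$

1. *If $\operatorname{diam}(G)\le\Delta$, then for every $\mu$ we have $\mathbb E\,\mathrm{Gap}_N\le C(\mathtt B_\ell\mathtt b)^{1/2}\mathtt r(N)$, where $C$ is absolute. With probability at least $1-\delta$,*

$$\mathrm{Gap}_N\le(\mathtt B_\ell\mathtt b)^{1/2}\Big(C\,\mathtt r(N)+\Big(\frac{H\log(2/\delta)}{2N}\Big)^{1/2}\Big).$$

2. *There is a graph on $[k]$ of diameter at most $\Delta$ on which, for uniform $\mu$ in the absolute-loss model, $\mathbb E\,\mathrm{Gap}_N\gtrsim(\mathtt B_\ell\mathtt b)^{1/2}\mathtt r(N)$ for all $N$.*

*Proof.* See Appendix A.1.

**Application: bounds independent of the number of vertices.** The first branch of (1.1) asserts such a bound whenever the diameter is bounded. Here is a counterexample.

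**Example 3.1.** Let $N=2^{20}$ and $k\ge2N$, and let $G$ be any graph of diameter at most $2$. Take uniform $\mu$, $E_{\rm out}=[0,1]$, $\mathtt B=1$, $f^\star=0$ and $\ell(y,z)=|y-z|$, so that $\mathtt B_\ell=2$. The hypothesis that ignores the features and equals $0$ on the sample and $1$ elsewhere belongs to $\mathcal F_1$. Hence $\mathrm{Gap}_N\ge1/2$ for every sample. For $\delta=1/2$, however, (1.1) is at most $2(80\sqrt3+\sqrt{18})/1024<0.28$.

The error enters through [1, Lemma B.1], which embeds every finite snowflake in $(\mathbb R^2,\|\cdot\|_\infty)$ with distortion at most $2$. Ten equidistant points have no such embedding, because among ten points in a square of side $2$ some pair is within distance $2/3$.

The correct criterion is as follows.

**Corollary 3.2.** *In the absolute-loss model, $\sup_{N\ge1}N^{1/2}\,\mathbb E\,\mathrm{Gap}_N\asymp\mathtt B_\ell^\alpha\mathtt E_\infty$. Thus, for fixed $\mathtt B_\ell>0$, a family of such problems has a common bound of order $N^{-1/2}$ if and only if $\mathtt E_\infty$ is bounded on the family.*

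*Proof.* See Appendix A.2.

### 3.3 The exact order under shared input randomness

Now let the graph $\mathbf G$ and the features $\mathbf X$ be drawn once from any joint law, and sample the vertices independently of $(\mathbf G,\mathbf X)$. Theorem 3.1 applies to each realization. For Erdős–Rényi graphs we can evaluate it well below the density at which the diameter is $2$.

**Theorem 3.2.** *Let $\alpha=1/2$, let $\mu$ be uniform, and let $\mathbf G=\mathbf G(k,p)$ with $kp\ge2000\log k$. With probability at least $1-1/k$, simultaneously for all $N$, $\mathtt B$ and $\mathtt D$,*

$$
\Psi_N^2\asymp\min\Big\{1,\frac kN\Big\}\,\min\Big\{\mathtt D,\;\mathtt B\Big(1+\frac{\log\max\{1,k/N\}}{\log(kp)}\Big)\Big\}.
\tag{3.2}
$$

*On this event, $\mathbb E[\mathrm{Gap}_N\mid\mathbf G,\mathbf X]^2$ is at most a constant times $\mathtt B_\ell$ times the right-hand side. In the absolute-loss model it has exactly that order.*

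*Proof.* See Section 6.

At the density $p=(C\log(k)/k)^{1/2}$ considered in [1], the gap has order $(\mathtt B_\ell\min\{\mathtt B,\mathtt D\}\min\{1,k/N\})^{1/2}$.

**Remark 3.1.** Our upper bounds pass to every subclass of $\mathcal F_{\mathtt B}$, including classes of GCNs. The lower bounds and Example 3.1 concern the full class. The GCN statements of [1] rely on both branches of (1.1), and we neither prove nor refute their $\log(N)/\sqrt N$ branch for that smaller class.

## 4 Main technical tools

### 4.1 Tools for Theorem 3.1

Let $(\mathscr X,d,\mu)$ be as in Section 2. Let $\mu^N$ be the empirical measure, put $\nu=\mu^N-\mu$, and write $\nu(h)=\int h\,d\nu$. Define

$$\Gamma_N=\sup\{|\nu(g^\alpha)|:\ g:\mathscr X\to[0,\infty)\text{ is $1$-Lipschitz}\}.$$

Let $\Gamma_N^0\le\Gamma_N$ be the same supremum restricted to $g\le\operatorname{diam}(\mathscr X)$.

Our first tool controls the errors caused by the non-Gaussian tails of sample counts. Define $\mathtt P_N\le\mathtt E_N$ by replacing $\varphi(p_i)$ with $p_i$ in (2.1), and put $\Psi_N^0=\mathtt S_N+\mathtt P_N/N^{1/2}$.

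**Proposition 4.1.**

1. *If $1/(2N)\le s\le1/2$, then $\int\rho_s^\alpha\,d\mu\lesssim(Ns)^{1/2}\Psi_N^0$.*
2. *Every $N$-packing satisfies $N^{-1}\sum_ir_i^\alpha\lesssim\Psi_N^0$.*

*Proof.* See Appendix C.1.

**Proposition 4.2.** *On every finite metric probability space, and for every $N\ge1$,*

$$\Psi_N\lesssim\mathbb E\Gamma_N^0\le\mathbb E\Gamma_N\lesssim\Psi_N.$$

*Proof.* See Appendices C.2 and C.3.

Multiplying $d$ by $t>0$ multiplies $\Gamma_N$ by $t^\alpha$. It therefore does the same to $\Psi_N$ up to constants, so we may normalize the metric.

### 4.2 An additional tool for Theorem 3.2

**Lemma 4.1.** *If $\mu$ is uniform on $k\ge2$ points at mutual distances at least $1$, then $\Psi_N\gtrsim\min\{1,k/N\}^{1/2}$.*

*Proof.* Indicators are $1$-Lipschitz, so $\Gamma_N\ge\frac12\sum_v|\nu(\{v\})|$. Apply Lemma B.1(2) to each term, and then Proposition 4.2. ∎

## 5 Proof of Theorem 3.1

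For $f\in\mathcal F_{\mathtt B}$, the functions $v\mapsto\pi_v(f(x))$ and $v\mapsto y_v$ are $1$-Lipschitz for the metric (3.1). Hence $v\mapsto\ell(\pi_v(f(x)),y_v)$ is nonnegative and $\mathtt B_\ell$-Lipschitz. It follows that $\mathrm{Gap}_N\le\mathtt B_\ell^\alpha\Gamma_N$, and Proposition 4.2 gives (1).

For (2), let $g:[k]\to[0,\mathtt D]$ be $1$-Lipschitz for $d$. The map that is constant in the features and has coordinates $y_v+g(v)/2$ belongs to $\mathcal F_{\mathtt B}$. Its loss at $v$ is $\mathtt B_\ell g(v)/4$. Thus $\mathrm{Gap}_N\ge(\mathtt B_\ell/4)^\alpha\Gamma_N^0$, and Proposition 4.2 applies again.

Finally, $|a^\alpha-b^\alpha|\le|a-b|^\alpha$ for $a,b\ge0$. Changing one sample therefore changes $\mathrm{Gap}_N$ by at most $(\mathtt B_\ell\operatorname{diam}([k],d))^\alpha/N$. McDiarmid's inequality gives (3). ∎

## 6 Proof of Theorem 3.2

We first bound the sizes of balls. For a set $S$ of $s$ vertices, let $S^+$ consist of $S$ and its neighbours. Suppose $1\le s\le\lceil1/p\rceil$. Then $\#S^+$ is a sum of independent indicators, with mean

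$$M\ge k(1-e^{-ps})\ge0.63\min\{kps,k\}\ge0.3\,kps.$$

Chernoff's bound gives $\mathbb P(\#S^+\le0.9M)\le e^{-M/200}\le k^{-3s}$. Take a union bound, and use monotonicity for larger sets. Outside an event of probability $2/k^2$, every nonempty $S$ satisfies $\#S^+>\frac12\min\{kp\,\#S,k\}$. Also, all degrees are at most $2kp$ outside an event of probability $ke^{-kp/3}\le1/k^2$.

Put $a=kp/2$, so that $2kp+1\le a^2$. By induction, with probability at least $1-1/k$ the graph balls satisfy

$$\min\{a^r,k/2\}<\#B_{\mathbf G}(v,r)\le a^{2r}\qquad(v\in[k],\ r=1,2,\dots).\tag{6.1}$$

Fix such a graph. Dividing (3.1) by $\mathtt b=\min\{\mathtt B,\mathtt D\}$, we may assume $d=\min\{d_{\mathbf G},H\}$ with $H=\mathtt D/\mathtt b\ge1$. Let $k'=\min\{k,N\}$ and $T=1+\log_a(k/k')$. Since $\mathtt b\min\{H,T\}=\min\{\mathtt D,\mathtt BT\}$, it suffices to prove

$$\Psi_N^2\asymp(k'/N)\min\{H,T\}.\tag{6.2}$$

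We have $\rho_{1/(2N)}=\min\{\tilde\rho,H\}$, where $\tilde\rho$ is the corresponding radius for $d_{\mathbf G}$. If $N>k/2$, then $\mathtt S_N=0$ and $T\le2$, and Lemma 4.1 gives the lower bound in (6.2).

If $N\le k/2$, then $\tilde\rho\ge1$. By (6.1), $\tilde\rho\le\lceil\log_a(k/N)\rceil$ and $a^{2\tilde\rho}>k/(2N)$. Hence $T/4\le\tilde\rho\le T$, and $\mathtt S_N^2\asymp\min\{H,T\}$.

It remains to bound $\mathtt E_N$ from above. A ball of radius $r$ in a packing has $r<H$ and at most $k/2$ vertices. By (6.1) it has at least $a^{r-1}$ vertices. Together with (2.2), this gives $n_r\le2k'\min\{1,a^{T-r}\}$, so

$$\mathtt E_N\le\sum_{r\in32^{\mathbb Z},\ r<H}\big(2k'r\min\{1,a^{T-r}\}\big)^{1/2}\lesssim(k'\min\{H,T\})^{1/2}.$$

This proves (6.2). The statements about the gap follow from Theorem 3.1, applied conditionally on $(\mathbf G,\mathbf X)$. ∎

# Appendix

## A Proofs of secondary results

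### A.1 Proof of Corollary 3.1

After dividing the metric by $\mathtt b$, we have $d=\min\{d_G,H\}$. By Theorem 3.1 it suffices to compare $\Psi_N$ with $\mathtt r(N)$. Put $r_0=\max\{1,k/N\}$ and $h=H/r_0$.

*Upper bound.* Since $G$ is connected, a ball of radius $r$ that is not all of $[k]$ has more than $r$ vertices.

Write $\rho=\rho_{1/(2N)}$, and choose a maximal subset of $\{\rho>r\}$ with mutual distances greater than $r$. The balls of radius $r/2$ around its points are disjoint, so it has at most $2k/r$ points. The balls of radius $r$ cover $\{\rho>r\}$, and each has mass at most $1/(2N)$. Therefore $\mu(\rho>r)\le k/(Nr)$, and

$$\mathtt S_N=\int_0^{\sqrt H}\mu(\rho>t^2)\,dt\le\min\{H^{1/2},2(k/N)^{1/2}\}.$$

Now take an $N$-packing. Summing (2.2) over $r<H$ bounds its value by $C(NH)^{1/2}$. Summing over $r\le r_0$ shows that those radii contribute at most $C(r_0\min\{2N,k\})^{1/2}\lesssim k^{1/2}$.

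Suppose there are other members. They use $J$ distinct radii, where $1\le J\le1+\log_{32}h$. For these members,

$$\sum_ip_ir_i\le k,\qquad\sum_ip_im_i\le1,\qquad\sum_im_i\le J.$$

The first two inequalities follow by integrating (b) against counting measure and against $\mu$. The third follows from (a). Since $p\log(e/p)\le p\log J+1/J$, the Cauchy–Schwarz inequality gives

$$\sum_i(r_im_i)^{1/2}\varphi(p_i)\le\Big(\sum_ip_ir_i\Big)^{1/2}\Big(\sum_im_ip_i\log\frac e{p_i}\Big)^{1/2}\le\big(k(1+\log J)\big)^{1/2}.$$

Hence $\Psi_N\lesssim\mathtt r(N)$.

*Lower bound.* Rounding $H$ down changes $\mathtt r(N)$ by a bounded factor, so let $H$ be an integer. If $H\le6000$, use the complete graph and Lemma 4.1.

Otherwise put $\lambda=\lfloor H/2\rfloor\ge H/3$. Attach $\lfloor(k-1)/\lambda\rfloor$ paths, each with $\lambda$ vertices, to a common centre, and attach the remaining vertices to the centre as leaves. The diameter is at most $H$, so $d=d_G$. The paths contain at least $k/4$ vertices in total.

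Suppose $h<1000$. Then $k/N>H/1000$. With $r=H/6000\ge1$, we have $2r+1\le k/(2N)$. At least $k/8$ vertices lie in the outer halves of the paths, and their $r$-balls have at most $2r+1$ vertices. So $\rho>r$ at those vertices, and $\mathtt S_N\gtrsim H^{1/2}\ge\mathtt r(N)$.

Suppose $h\ge1000$. The number $J$ of radii $r\in32^{\mathbb Z}\cap[r_0,\lambda/9]$ satisfies $J\ge\lfloor\log_{32}(h/27)\rfloor\ge1$. For each such $r$, cut each path into $\lfloor\lambda/(9r)\rfloor$ segments of $9r$ vertices, discarding any remainder. In each segment choose a centre whose $4r$-ball stays inside the segment, and give it radius $r$ and weight $1/J$.

At a fixed radius these $4r$-balls are disjoint, which gives (a) and (b). Condition (c) holds because $(2r+1)/k>1/N$ and $4r+1\le\lambda\le k/2$. There are at least $k/(72r)$ members of radius $r$, each contributing at least $rk^{-1/2}\varphi(1/J)$. Thus

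$$\mathtt E_N\ge\tfrac1{72}\big(k\log(eJ)\big)^{1/2}\gtrsim\big(k\log\log(16+h)\big)^{1/2},$$

and again $\Psi_N\gtrsim\mathtt r(N)$. For large odd $k$ and $H=k-1$, the graph is a path. ∎

### A.2 Proof of Corollary 3.2

Fix $N$, and choose $N'\ge N$ such that $1/(2N')$ is smaller than every positive point mass. Then $\mathtt S_{N'}=0$ and $\mathtt E_{N'}=\mathtt E_\infty$, so $\sqrt{N'}\,\Psi_{N'}=\mathtt E_\infty$. Proposition 4.1(1), with sample size $N'$ and $s=1/(2N)$, gives $\mathtt S_N\lesssim\mathtt E_\infty/\sqrt N$. Hence $\sup_N\sqrt N\,\Psi_N\asymp\mathtt E_\infty$. Apply Theorem 3.1(2). ∎

## B Supporting auxiliary results

### B.1 Binomial estimates

**Lemma B.1.** *Let $K\sim\operatorname{Bin}(N,m)$, $n=Nm$, $p\in(0,1]$ and $L=\log(e/p)$.*

1. *Every random variable $w\in[0,1]$ with $\mathbb Ew=p$ satisfies $\mathbb E[w|K-n|]\lesssim\varphi(p)\min\{n,\sqrt n\}+1$.*
2. *If $m\le1/2$, then $\mathbb E|K-n|\gtrsim\min\{n,\sqrt n\}$.*
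3. *If $m\le1/2$ and $n>1/2$, there is a nondecreasing $\chi:\mathbb R\to[0,1]$ with $\mathbb E\chi(K)\le p$ and*

$$\mathbb E[(K-n)\chi(K)]\gtrsim p\sqrt{n\min\{L,n\}}.$$

*Proof.* (1) Bernstein's inequality gives $\mathbb P(|K-n|>\sqrt{2nt}+t)\le2e^{-t}$. With $\tau=\sqrt{2nL}+L$, integration over $t\ge L$ yields

$$\mathbb E[w|K-n|]\le p\tau+\mathbb E(|K-n|-\tau)_+\le p\tau+p(\sqrt n+1).$$

Now use $pL\le1$, $\varphi(p)\le1$ and $\sqrt n\le\min\{n,\sqrt n\}+1$.

(2) The variance $\sigma^2$ lies in $[n/2,n]$, and the fourth central moment is at most $\sigma^2+3\sigma^4$. Hölder's inequality gives $\mathbb E|K-n|\ge\sigma^2/\sqrt{1+3\sigma^2}$.

(3) Put $\lambda=\min\{L,n\}$. If $\lambda\le200$, take $\chi=p\mathbf 1_{(n,\infty)}$ and use (2).

Otherwise let $t=\sqrt{\lambda/(8n)}\le1/2$ and $Y=e^{t(K-n)}$. Since $1+z+z^2/3\le e^z\le1+z+z^2$ for $|z|\le1$, independence gives $\mathbb EY\ge e^{t^2n/12}$ and $\mathbb EY^2\le e^{4t^2n}$. By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $e^{-\lambda/2}/4\ge p$. On that event $t(K-n)\ge\lambda/96-\log2\ge\lambda/200$. Hence the event $\{K\ge n+\sqrt{n\lambda}/100\}$ has probability $q\ge p$. Let $\chi(K)$ be $p/q$ times its indicator. ∎

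### B.2 Greedy partitions

We construct nested partitions $\mathcal Q_j$ of $\mathscr X$, for $j\in\mathbb Z$. Each cell $Q\in\mathcal Q_j$ has a radius $r_Q=\Lambda^j$ and a centre $v_Q$, and we write $m_Q=m(v_Q,r_Q)$. Cells at different levels are regarded as distinct.

If $8\Lambda^j$ is smaller than every positive distance, the cells are singletons. Otherwise, starting from $\mathcal Q_{j-1}$, repeat the following step until no point remains. Choose a remaining point $v$ that maximizes $m(v,\Lambda^j)$. Remove all remaining cells of $\mathcal Q_{j-1}$ that meet $B(v,8\Lambda^j)$. Their union is a cell $Q$ with centre $v$, and they are its *children*.

By induction, each child has diameter at most $18r_Q/\Lambda\le r_Q$, and:

- (Q1) $v_Q\in Q\subset B(v_Q,9r_Q)$;
- (Q2) distinct cells of radius $r$ have centres more than $8r$ apart;
- (Q3) $m(v,r_Q)\le m_Q$ for all $v\in Q$, and hence $\mu(Q')\le m_Q$ for every child $Q'$.

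Call $Q$ *heavy* if $m_Q>1/(2N)$, and *light* otherwise. On a light cell $\rho_{1/(2N)}>r_Q$, by (Q3). Summing a geometric series at each point gives

$$\sum_{Q\text{ light}}r_Q^\alpha\mu(Q)\lesssim\mathtt S_N.\tag{B.1}$$

Put $\theta(t)=\min\{t,\sqrt{t/N}\}$. The next lemma replaces masses of cells by masses of balls, and is the reason no doubling assumption is needed.

**Lemma B.2.** *Let $q_Q\in[0,1]$ vanish for large $r_Q$, and suppose $q_{Q'}\ge q_Q/(2\Lambda)$ whenever $Q'$ is a child of $Q$. Then*

$$\sum_Qr_Q^\alpha q_Q\theta(\mu(Q))\lesssim\mathtt S_N+N^{-1/2}\sum_{Q\text{ heavy}}r_Q^\alpha q_Qm_Q^{1/2}.$$

*Proof.* The left-hand side, denoted $\Sigma$, is finite because level $j$ contributes at most $\Lambda^{j\alpha}$.

Let $Q$ be heavy. For $t\le m_Q$ we have $\theta(t)\ge t/\sqrt{2Nm_Q}$. Summing over the children and using (Q3),

$$\theta(\mu(Q))^2\le\frac{\mu(Q)}N\le\Big(\frac{2m_Q}N\Big)^{1/2}\sum_{Q'}\theta(\mu(Q')).$$

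The arithmetic–geometric mean inequality then gives

$$\theta(\mu(Q))\le\frac1{4\Lambda^2}\sum_{Q'}\theta(\mu(Q'))+\Lambda^2\Big(\frac{2m_Q}N\Big)^{1/2}.$$

Multiply by $r_Q^\alpha q_Q$ and sum over heavy cells. Since $r_Q^\alpha q_Q\le2\Lambda^2r_{Q'}^\alpha q_{Q'}$, the children contribute at most $\Sigma/2$. Add (B.1) for the light cells and rearrange. ∎

### B.3 A Whitney decomposition

A *gauge* is a $1$-Lipschitz function $\gamma$ with $0\le\gamma\le2\rho_{1/2}$. A function $h$ is *controlled by* $\gamma$ if $|h|\le\gamma^\alpha$ and

$$|h(v)-h(v')|\le d(v,v')\min\{\gamma(v),\gamma(v')\}^{\alpha-1}$$

whenever the minimum is positive. A cell $Q$ is *active* if $\gamma(v_Q)\ge32r_Q$. Put $w_Q=(r_Q/\gamma(v_Q))^{1-\alpha}$ for active cells, and $w_Q=0$ otherwise.

**Lemma B.3.** *There is $C_0=C_0(\alpha)\ge1$ such that every gauge has the following properties.*

1. *$w_{Q'}\ge w_Q/(2\Lambda)$ whenever $Q'$ is a child of $Q$.*
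2. *$\sum_{Q:\,d(v,v_Q)\le4r_Q}w_Q\le C_0$ for every $v$.*
3. *Active cells satisfy $m(v_Q,2r_Q)\le1/2$.*
4. *The maximal active cells partition $\{\gamma>0\}$, and $\gamma\le41\Lambda r_Q$ on each such cell $Q$.*
5. *If $h$ is controlled by $\gamma$, then $|\nu(h)|\lesssim\sum_Qr_Q^\alpha w_Q|\nu(Q)|$.*

*Proof.* On an active cell, (Q1) gives $23r_Q\le\gamma\le2\gamma(v_Q)$. Its children are therefore active, and (1) follows.

By (Q2), the sum in (2) has at most one term for each radius. A nonzero term has $r_Q\le\gamma(v)\le2\gamma(v_Q)$. So the sum is at most $\sum_{r\in\Lambda^{\mathbb Z},\,r\le\gamma(v)}(2r/\gamma(v))^{1-\alpha}\lesssim1$.

Part (3) holds because $\rho_{1/2}(v_Q)\ge16r_Q$. In particular, active radii are less than $\operatorname{diam}(\mathscr X)$.

If $\gamma(v)>0$, all sufficiently small cells containing $v$ are active. If $\gamma(v)=0$, none is. A maximal active cell $Q$ has an inactive parent $P$, and $\gamma\le32r_P+9r_P$ on $P$. This proves (4).

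For (5), put $\beta_Q=h(v_Q)$ if $Q$ is maximal active. For any other active cell, with parent $P$, put $\beta_Q=h(v_Q)-h(v_P)$. Telescoping gives $h=\sum_{Q\text{ active}}\beta_Q\mathbf 1_Q$, with finitely many nonzero terms. In the first case, (4) gives

$$|\beta_Q|\le\gamma(v_Q)^\alpha\le41\Lambda r_Q\gamma(v_Q)^{\alpha-1}.$$

In the second case, $|\beta_Q|\le9\Lambda r_Q(\gamma(v_Q)/2)^{\alpha-1}$. Both bounds are $\lesssim r_Q^\alpha w_Q$. ∎

## C Proofs of main technical tools

### C.1 Proof of Proposition 4.1

(1) Use the gauge $\gamma=\rho_s$. By (Q2) and Lemma B.3(2)–(3), every finite family of triples $(v_Q,r_Q,w_Q/C_0)$ with $Q$ heavy and active is an $N$-packing. Lemma B.2, with $q_Q=w_Q$, therefore gives

$$\sum_Qr_Q^\alpha w_Q\theta(\mu(Q))\lesssim\Psi_N^0.$$

Let $Q$ be maximal active. Since $9r_Q<\rho_s(v_Q)$, we have $\mu(Q)\le s$, and so $\mu(Q)\le\sqrt{2Ns}\,\theta(\mu(Q))$. Lemma B.3(4) gives $w_Q\gtrsim1$ and $\rho_s\lesssim r_Q$ on $Q$. Hence

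$$\int_Q\rho_s^\alpha\,d\mu\lesssim\sqrt{Ns}\;r_Q^\alpha w_Q\theta(\mu(Q)).$$

Summing over the maximal active cells proves (1).

(2) For $n\ge0$, put $s_n=\min\{16^n/(2N),1/2\}$ and $t_n=2-2^{-n}$. By (c),

$$\rho_{s_0}(v_i)\le t_0r_i\qquad\text{and}\qquad\rho_{1/2}(v_i)>2r_i.$$

Define the *type* of $i$ to be the least $n\ge0$ with $\rho_{s_{n+1}}(v_i)>t_{n+1}r_i$.

If $i$ has type $n$, then $\rho_{s_n}(v_i)\le t_nr_i$, so $B(v_i,t_nr_i)$ has mass greater than $s_n$. This mass is at most $1/2$ by (c), which forces $s_n=16^n/(2N)$. By the Lipschitz property, $\rho_{s_{n+1}}>2^{-n-1}r_i$ throughout this ball. Balls with the same $r_i$ are disjoint by (a). Consequently,

$$
\frac{16^n}{2N}\sum_{i\text{ of type }n}r_i^\alpha
\le\int\sum_{r\in\Lambda^{\mathbb Z}}r^\alpha\mathbf 1_{\{r<2^{n+1}\rho_{s_{n+1}}\}}\,d\mu
\lesssim2^n\int\rho_{s_{n+1}}^\alpha\,d\mu\lesssim8^n\Psi_N^0,
$$

where the last step uses (1). Divide by $16^n$ and sum over $n$. ∎

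### C.2 The upper bound in Proposition 4.2

Let $o$ minimize $\rho_{1/2}$, and put $u=d(\cdot,o)$. Two balls of mass greater than $1/2$ must meet. Hence $u\le2\rho_{1/2}$, and $u$ is a gauge. For a nonnegative $1$-Lipschitz function $g$, write

$$g^\alpha-g(o)^\alpha=\min\{g,u\}^\alpha-u^\alpha+\big(\max\{g,u\}^\alpha-g(o)^\alpha\big).$$

The three terms on the right are controlled by the gauges $\min\{g,u\}$, $u$ and $u$, respectively. Indeed, the increment condition follows in each case from the mean value theorem. The last term is at most $u^\alpha$ in absolute value, because $\max\{g,u\}$ is $1$-Lipschitz and equals $g(o)$ at $o$.

The measure $\nu$ annihilates constants. So for each of the finitely many possible samples we can choose a gauge $\gamma$ and a function $h$ controlled by it with $\Gamma_N\le4|\nu(h)|$. The weights $w_Q$ are now random, while the cells remain deterministic. Put $p_Q=\mathbb Ew_Q$, and let $\mathcal H$ be the set of heavy cells with $p_Q>0$.

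Take expectations in Lemma B.3(5). For light cells use $\mathbb E|\nu(Q)|\le2\mu(Q)$ and (B.1). For heavy cells use Lemma B.1(1). This gives

$$\mathbb E\Gamma_N\lesssim\mathtt S_N+\sum_{Q\in\mathcal H}r_Q^\alpha\varphi(p_Q)\theta(\mu(Q))+\frac1N\sum_{Q\in\mathcal H}r_Q^\alpha.\tag{C.1}$$

Parts (1) and (2) of Lemma B.3 are linear in the weights, so they hold for $p_Q$. Part (3) holds whenever $p_Q>0$. Hence every finite family of triples $(v_Q,r_Q,p_Q/C_0)$ with $Q\in\mathcal H$ is an $N$-packing.

By Proposition 4.1(2), the last term of (C.1) is $\lesssim\Psi_N^0\le\Psi_N$. Lemma B.2 applies to $q_Q=\varphi(p_Q)$, and bounds the middle term by a constant times

$$\mathtt S_N+N^{-1/2}\sum_{Q\in\mathcal H}r_Q^\alpha m_Q^{1/2}\varphi(p_Q)\le\mathtt S_N+C_0N^{-1/2}\mathtt E_N.$$

Thus $\mathbb E\Gamma_N\lesssim\Psi_N$. ∎

### C.3 The lower bound in Proposition 4.2

*Step 1: the sampling radius.* Let $g$ be the distance to $\{V_1,\dots,V_N\}$. Then $|\nu(g^\alpha)|=\int g^\alpha\,d\mu$. The open ball around $v$ of radius $\rho_{1/(2N)}(v)$ has mass at most $1/(2N)$, so it contains no sample with probability at least $1/2$. Therefore

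$$\mathtt S_N\le2\,\mathbb E\Gamma_N^0.\tag{C.2}$$

*Step 2: a forest of bumps.* Fix an $N$-packing. Among the indices $j$ with $r_j>r_i$ and $d(v_i,v_j)\le3r_j$, call the one of smallest radius the *parent* of $i$. If it exists, it is unique by (a). This defines a forest. Summing distances along it shows that

$$d(v_i,v_j)\le4r_j\quad\text{whenever $j$ is an ancestor of $i$.}\tag{C.3}$$

Define

$$g_i=\min\{r_i,(2r_i-d(\cdot,v_i))_+\},\qquad h_i=g_i^\alpha.$$

We claim that if the supports of $h_i$ and $h_j$ meet, with $i\ne j$, then one index is an ancestor of the other. By (a) the radii differ, say $r_i<r_j$. Let $l$ be the highest among $i$ and its ancestors with $r_l<r_j$. Then

$$d(v_l,v_j)\le4r_l+2r_i+2r_j\le3r_j.$$

So $l$ has a parent of radius at most $r_j$. By the choice of $l$ that radius equals $r_j$, and by (a) the parent is $j$. This proves the claim.

For an antichain $A$ of the forest, we thus have $h_A:=\sum_{i\in A}h_i=(\max_{i\in A}g_i)^\alpha$. The maximum is $1$-Lipschitz and at most $\operatorname{diam}(\mathscr X)$, so $\nu(h_A)\le\Gamma_N^0$.

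Let $U_i\ge0$ be the maximum of $\nu(h_A)$ over antichains of strict descendants of $i$, including the empty one. Put

$$F_i=\nu(h_i)-U_i,\qquad a_i=\mathbb E(F_i)_+.$$

Optimizing separately below each child gives $U_i=\sum_{j\text{ child of }i}(U_j+(F_j)_+)$. Iterating, and then summing over the roots, we get

$$\mathbb EU_i=\sum_{j\text{ strict descendant of }i}a_j,\qquad\sum_ia_i=\mathbb E\max_A\nu(h_A)\le\mathbb E\Gamma_N^0.\tag{C.4}$$

*Step 3: the gain at one ball.* Let $K_i$ count the samples in $B_i=B(v_i,r_i)$, and put $n_i=Nm_i$. The laws of $\mu^N$ given $K_i=t$ and given $K_i=t+1$ can be coupled by replacing one point of law $\mu(\cdot\mid B_i^c)$ with one of law $\mu(\cdot\mid B_i)$.

The function $h_i$ equals $r_i^\alpha$ on $B_i$. By (c), its average over $B_i^c$ is at most

$$r_i^\alpha\,\frac{1/2-m_i}{1-m_i}\le\frac{r_i^\alpha}2.$$

So the replacement increases $\nu(h_i)$ by at least $r_i^\alpha/(2N)$ on average. Every function competing in $U_i$ takes values in $[0,(r_i/\Lambda)^\alpha]$, so the replacement changes $U_i$ by at most $r_i^\alpha/(4N)$. Hence

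$$t\longmapsto\mathbb E[F_i\mid K_i=t]-\frac{r_i^\alpha}{4N}(t-n_i)$$

is nondecreasing. Its mean under the law of $K_i$ is $-\mathbb EU_i\le0$.

Take $\chi_i$ from Lemma B.1(3) with $p=p_i$. Two nondecreasing functions of $K_i$ have nonnegative covariance, so

$$a_i\ge\mathbb E[F_i\chi_i(K_i)]\ge\frac{r_i^\alpha}{4N}\mathbb E[(K_i-n_i)\chi_i(K_i)]-p_i\,\mathbb EU_i.\tag{C.5}$$

*Step 4: summation.* By (C.4), (C.3) and condition (b),

$$\sum_ip_i\,\mathbb EU_i=\sum_ja_j\sum_{i\text{ strict ancestor of }j}p_i\le\sum_ja_j.$$

Put $L_i=\log(e/p_i)$. Summing (C.5) now gives

$$\frac1N\sum_ir_i^\alpha p_i\sqrt{n_i\min\{L_i,n_i\}}\lesssim\mathbb E\Gamma_N^0.\tag{C.6}$$

Since $\min\{L_i,n_i\}\ge1/2$ and the packing was arbitrary, (C.6) and (C.2) imply $\Psi_N^0\lesssim\mathbb E\Gamma_N^0$.

If $L_i>n_i$, then $\varphi(p_i)\sqrt{n_i}\le p_iL_i\le1$. Use this bound for those indices and (C.6) for the others. By Proposition 4.1(2),

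$$\frac1{\sqrt N}\sum_ir_i^\alpha m_i^{1/2}\varphi(p_i)\lesssim\mathbb E\Gamma_N^0+\frac1N\sum_ir_i^\alpha\lesssim\mathbb E\Gamma_N^0+\Psi_N^0\lesssim\mathbb E\Gamma_N^0.$$

Taking the supremum over packings and adding (C.2) gives $\Psi_N\lesssim\mathbb E\Gamma_N^0$. ∎
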